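# Facets of the Edge Blocker Dominating Set Polytope: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the polytope of the minimum edge blocker dominating set problem (EBDP), in which edges are deleted from a graph until every dominating set has weight at least $r$. Under standard nontriviality assumptions, Mahdavi Pajouh, Walteros, Boginski and Pasiliao (2015) proved that this polytope is full-dimensional and that its upper-bound constraints induce facets. For unweighted graphs, they also determined when the non-negativity constraints and the $r$-critical-whip inequalities induce facets. We give a short, self-contained proof of their theorem in full. In the unweighted case, the retained edges only have to avoid star forests of one fixed size, and a critical whip is a maximal star forest. The polytope is then either a simplex, or a single exchange argument applies.

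**Keywords:** network interdiction, dominating set, star forest, facet-inducing inequalities

## 1 Introduction

Blocker problems ask how many elements of a network must fail before a given property is lost. Exact algorithms for them often rely on formulations with very many constraints, so it is useful to know which constraints induce facets. We consider this question for the *minimum edge blocker dominating set problem (EBDP)*.

### 1.1 Problem description and motivation

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge 1$ edges and positive vertex weights $\mathbf w$, and write $W(D)=\sum_{i\in D}w_i$. A set $D\subseteq V$ is *dominating* if every vertex outside $D$ has a neighbor in $D$. For $F\subseteq E$, let $G\langle F\rangle=(V,F)$, and let $\gamma^{\mathbf w}(G\langle F\rangle)$ be the least weight of a dominating set of this graph.

Given $r>0$, a set $S\subseteq E$ is *feasible* if $\gamma^{\mathbf w}(G\langle E\setminus S\rangle)\ge r$, and EBDP asks for a smallest feasible set. Such a set shows where an attack on cheap domination of the network is most effective. We denote the convex hull of the incidence vectors $\mathbf z$ of the feasible sets by $\mathcal P_G(r)$, and abbreviate $\sum_{e\in A}z_e$ to $z(A)$.

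As in Mahdavi Pajouh et al. (2015), we assume throughout that

$$W(V)\ge r\quad\text{and}\quad \min\{w_i,w_j\}+W(V\setminus\{i,j\})\ge r\ \text{ for all }(i,j)\in E. \tag{1}$$

These conditions say that the problem is feasible and that no edge is forced into every solution.

### 1.2 Previous work and our contributions

EBDP is related to the bondage number (Fink et al., 1990), whose complexity was recently classified by Hamada et al. (2026). The problem itself was introduced by Mahdavi Pajouh et al. (2015), who proved NP-hardness by a one-step reduction and gave a formulation by whip inequalities. Their main structural result (their Theorem 3) concerns the facets of $\mathcal P_G(r)$, and we know of no proof of it other than theirs. For necessity, that proof counts the extreme points of two kinds of faces. For sufficiency, it constructs $m$ points through a case analysis and verifies their feasibility by estimating the domination numbers of connected components.

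Two classical ideas lead to a shorter argument. The first is that the domination number equals $n$ minus the largest number of edges in a star forest. This goes back to Nieminen (1974); see also Nguyen et al. (2008). The second is the exchange argument showing that maximal cliques give facets, due to Padberg (1973) for graphs and to Nemhauser and Trotter (1974) for independence systems; see also Euler et al. (1987). We prove what we need of both.

Our contribution is to observe that, in unweighted graphs, the critical whip inequalities are maximal clique inequalities in the hypergraph of star forests of a fixed size. The witness sets that we use for edges outside a whip are essentially the complements of those of Mahdavi Pajouh et al. (2015), but their feasibility is now immediate. Both necessity statements reduce to listing the facets of a simplex, and no explicit affinely independent family has to be built for a whip.

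Section 2 proves the facet theorem. Section 3, which Section 2 does not use, gives a brief proof of the accompanying redundancy theorem. Section 4 concludes.

## 2 Feasible solutions and facet-inducing inequalities

We first recall the inequalities of Mahdavi Pajouh et al. (2015). For $H\subseteq E$, let $\deg_H(i)$ be the degree of $i$ in $G\langle H\rangle$.

**Definition 1** *For $D\subseteq V$, let $\kappa(D,r)$ be the least number of vertices that must be added to $D$ to reach weight at least $r$. A* whip *of a dominating set $D$ is a set $H\subseteq E$ obtained by choosing, for each vertex outside $D$, one edge joining it to $D$. The* $(D,H)$-inequality *is $z(H)\ge\kappa(D,r)$.*

**Definition 2** *The $(D,H)$-inequality is an* $r$-critical-whip inequality *if the following conditions hold.*

*(0) $D\ne V$, and $\kappa(D,r)>\kappa(D\cup\{d\},r)$ for a lightest vertex $d\notin D$.*

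*(i) If $a\in D$ and $\deg_H(a)=0$, then $D\setminus\{a\}$ is not dominating or $\kappa(D\setminus\{a\},r)=\kappa(D,r)$.*

*(ii) If $(a,b)\in E\setminus H$ with $a\in D$ and $b\notin D$, and $c$ is the neighbor of $b$ in $G\langle H\rangle$, then $\deg_H(a)+\deg_H(c)\ge2$ or $\kappa((D\setminus\{a,c\})\cup\{b\},r)\le\kappa(D,r)$.*

In the original notation, (0) is the condition $D\in\Omega_G(r)$, and (i)–(ii) are the condition $H\in\Phi^D_G(r)$.

We work with the edges that are kept. Call $F\subseteq E$ *safe* if $E\setminus F$ is feasible. The affine bijection $\mathbf y=\mathbf 1-\mathbf z$ maps $\mathcal P_G(r)$ onto the convex hull $\mathcal Q$ of the safe sets, where sets are identified with their incidence vectors.

### 2.1 Characterization of feasible solutions in unweighted graphs

In this subsection $\mathbf w=\mathbf 1$. Put

$$k=n-\lceil r\rceil .$$

By (1) we have $k\ge1$, and $k\ge 2$ holds exactly when $n\ge r+2$.

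A *star forest* is a set of edges, each of which has an endpoint lying on no other edge of the set. Whips are star forests, and so are subsets of star forests. A three-edge path and a triangle are not star forests.

**Proposition 1** *Let $\mathbf w=\mathbf 1$. A set $F\subseteq E$ is safe if and only if it contains no star forest with $k+1$ edges.*

*Proof.* If $G\langle F\rangle$ has a dominating set $D$ with $|D|<r$, then a whip of $D$ within $F$ is a star forest with $n-|D|\ge k+1$ edges. Conversely, given a star forest of $k+1$ edges in $F$, mark on each of its edges one endpoint that lies on no other. Every marked vertex is adjacent to an unmarked one. Hence the $n-k-1<r$ unmarked vertices dominate $G\langle F\rangle$. ∎

**Proposition 2** *Let $\mathbf w=\mathbf 1$ and let the $(D,H)$-inequality be $r$-critical. Then $|H|>k$, and the inequality reads $y(H)\le k$. Moreover, every $e\in E\setminus H$ forms a three-edge path or a triangle with two edges of $H$.*

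*Proof.* Condition (0) gives $\kappa(D,r)=\lceil r\rceil-|D|\ge1$. Since $|H|=n-|D|$, we get $|H|-\kappa(D,r)=k$, which proves the first two assertions. It also follows that every set smaller than $D$ has larger $\kappa$. The second alternatives in (i) and (ii) are therefore impossible. (In (ii), $a\ne c$ because $(a,b)\notin H$.)

Now let $e=(a,b)\notin H$. If both $a$ and $b$ lie on edges of $H$, take one such edge at each; the two are distinct because $G$ is simple. Otherwise, say $\deg_H(a)=0$, so that $a\in D$. Then $b\notin D$, since otherwise $D\setminus\{a\}$ would be dominating, contrary to (i). By (ii), the neighbor $c$ of $b$ in $G\langle H\rangle$ has a second neighbor $d$ there, and $a,b,c,d$ is the required path. ∎

### 2.2 Facets of the convex hull of feasible solutions

**Theorem 1** (Mahdavi Pajouh et al., 2015, Theorem 3) *Under assumption (1), the following hold.*

*(a) $\mathcal P_G(r)$ has dimension $m$.*

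*(b) For each $e\in E$, the inequality $z_e\le1$ induces a facet.*

*(c) If $\mathbf w=\mathbf 1$, an $r$-critical-whip inequality $z(H)\ge\kappa(D,r)$ induces a facet if and only if $H=E$ or $n\ge r+2$.*

*(d) If $\mathbf w=\mathbf 1$, the inequality $z_e\ge0$ induces a facet if and only if $E=\{e\}$ or $n\ge r+2$.*

*Proof.* (a), (b) Assumption (1) says that the empty set and all single edges are safe. Thus $\mathcal Q$ contains the origin and the $m$ unit vectors. These $m+1$ points are affinely independent, and $m$ of them satisfy $y_e\ge0$ with equality.

(c), (d) The inequalities in question are $y(H)\le k$ and $y_e\le1$. The latter is trivially valid, and the former is valid by Proposition 1, since $H$ is a star forest.

Suppose first that $k=1$, that is, $n<r+2$. Any two edges form a star forest, so the safe sets are exactly those with at most one edge. Hence $\mathcal Q$ is the simplex $\{\mathbf y\ge\mathbf 0: y(E)\le1\}$, for which $y(A)\le1$ induces a facet if and only if $A=E$. Taking $A=H$ and $A=\{e\}$ settles both statements in this case.

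Now suppose that $k\ge2$. We must show that both inequalities induce facets. By Proposition 1, every set of at most $k$ edges is safe. In particular, $\{e\}$ and the pairs $\{e,f\}$, $f\ne e$, are $m$ affinely independent points of $\mathcal Q$ with $y_e=1$. This proves (d).

For (c), let $\sum_{e\in E}\alpha_ey_e=\beta$ be any equation that holds on the face $\{\mathbf y\in\mathcal Q: y(H)=k\}$. This face contains all $k$-subsets of $H$. Since $1\le k<|H|$, comparing two such subsets that differ by one exchange shows that $\boldsymbol\alpha$ is constant on $H$.

For $e\notin H$, extend the two edges given by Proposition 2 to a $k$-subset $B$ of $H$. The set $B\cup\{e\}$ has $k+1$ edges and is not a star forest, so it is safe. Both $B$ and $B\cup\{e\}$ therefore lie on the face, which gives $\alpha_e=0$.

Thus every equation holding on this nonempty face is a multiple of $y(H)=k$, and the face has dimension $m-1$. ∎

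## 3 Redundant whip inequalities

For general weights, Mahdavi Pajouh et al. (2015) show that non-critical whip inequalities can be dropped. They do so with an algorithm that repeats three local moves, together with an analysis of its running time. If only the redundancy is wanted, one extremal choice and the same three moves suffice.

**Theorem 2** (Mahdavi Pajouh et al., 2015, Theorem 2) *For positive weights satisfying (1), a vector $\mathbf z\in[0,1]^m$ that satisfies all $r$-critical-whip inequalities satisfies every $(D,H)$-inequality.*

*Proof.* Suppose that $\mathbf z$ violates some $(D,H)$-inequality. Choose one with $\kappa(D,r)$ largest and, subject to this, $|H|$ smallest. Then $\kappa(D,r)\ge1$, so $D\ne V$. We show that this inequality is $r$-critical, which is a contradiction.

If (0) fails, add $d$ to $D$ and delete its edge from $H$. This gives a violated inequality with the same $\kappa$ and a smaller whip.

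If (i) fails at $a$, then $a$ has a neighbor $j\in D$, and $H\cup\{(a,j)\}$ is a whip of $D\setminus\{a\}$. If (ii) fails at $(a,b)$, then $\deg_H(a)=0$ and $\deg_H(c)=1$, so $H\cup\{(a,b)\}$ is a whip of $(D\setminus\{a,c\})\cup\{b\}$. In both cases $\kappa$ grows by at least one, while the left-hand side grows by at most one. The new inequality is thus violated and has larger $\kappa$.

Each of these outcomes contradicts the choice of $(D,H)$. ∎

## 4 Conclusion

We gave a short proof of the facet theorem for EBDP. In unweighted graphs, feasibility depends only on whether a star forest with $n-\lceil r\rceil+1$ edges survives. The threshold $n\ge r+2$ is the point at which these forbidden sets have at least three edges, and so can distinguish a star forest from a three-edge path or a triangle. As in the original theorem, statements (c) and (d) concern unit weights only. Determining which whip inequalities induce facets for general weights is a natural direction for further work.

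## References

Euler, R., Jünger, M., Reinelt, G., 1987. Generalizations of cliques, odd cycles and anticycles and their relation to independence system polyhedra. Mathematics of Operations Research 12 (3), 451–462.

Fink, J. F., Jacobson, M. S., Kinch, L. F., Roberts, J., 1990. The bondage number of a graph. Discrete Mathematics 86 (1–3), 47–57.

Hamada, S., Morimoto, H., Ono, H., 2026. Computational complexity of the bondage problem. arXiv:2611.38042.

Mahdavi Pajouh, F., Walteros, J. L., Boginski, V., Pasiliao, E. L., 2015. Minimum edge blocker dominating set problem. European Journal of Operational Research 247 (1), 16–26.

Nemhauser, G. L., Trotter, L. E., 1974. Properties of vertex packing and independence system polyhedra. Mathematical Programming 6, 48–61.

Nguyen, C. T., Shen, J., Hou, M., Sheng, L., Miller, W., Zhang, L., 2008. Approximating the spanning star forest problem and its application to genomic sequence alignment. SIAM Journal on Computing 38 (3), 946–962.

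Nieminen, J., 1974. Two bounds for the domination number of a graph. Journal of the Institute of Mathematics and its Applications 14, 183–187.

Padberg, M. W., 1973. On the facial structure of set packing polyhedra. Mathematical Programming 5, 199–215.
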